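# Sparse Precision Matrix Estimation under Unknown Tails: The Limits of Tuning Free Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what can be achieved in sparse precision matrix estimation when neither the sparsity nor the tails of the distribution are known. We assume bounded eigenvalues and either Gaussian data or $p$ bounded moments in each coordinate. Given a list of small error bounds, each required on its own class and none below the Gaussian rate, we show that two explicit inequalities decide whether one estimator can deliver them all. The inequalities are sufficient up to constants, through a polynomial time method. When the dimension $d$ and sample size $n$ satisfy $d\ge n^2$, they are also necessary, up to constants in the matrix $\ell_1$ norm and up to a squared logarithm of the sparsity in the spectral norm.

A sharp transition follows at $p=4+2\sqrt2$. From this value on, a single estimator attains the known-tail rates under $p$ moments and under Gaussianity, at every sparsity where these rates are small. Below it, if $d\ge n^2$ and $\log d=n^{o(1)}$, there are a Gaussian class and a $p$-moment class that can each be estimated consistently, although no estimator is consistent on both.

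## 1 Introduction

Let $X\in\mathbb R^d$ have mean $\mu$ and covariance matrix $\Sigma$. The goal is to estimate $\Omega=\Sigma^{-1}$ from $n$ independent copies of $X$, when $\Omega$ is well conditioned and has at most $s$ nonzero entries in each column. Throughout,
$$\lambda=\sqrt{(\log d)/n}.$$

The Gaussian problem is well understood. Given a covariance estimate $S$, the CLIME method of Cai et al. (2011) estimates column $j$ by solving
$$\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\|S\beta-e_j\|_\infty\le\nu. \tag{1.1}$$
Sun and Zhang (2013), Cai et al. (2016) and Liu and Wang (2017) give column-wise methods that need no tuning. In particular, the method of Sun and Zhang has spectral error $O_P(s\lambda)$ without knowing $s$. Cai et al. (2016) prove a lower bound of this order, under growth conditions on $s$ and $d$.

Zhao and Liu (2013) sought a tuning free method that also tolerates heavy tails. Their EPIC estimator follows Gautier and Tsybakov (2011) in calibrating $\nu$ to the $\ell_1$ norm of the column, through constraints of the form
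$$\|S\beta-e_j\|_\infty\le C\lambda\tau,\qquad\|\beta\|_1\le\tau. \tag{1.2}$$
For elliptical distributions with four moments, they obtain the spectral error $O_P(\|\Omega\|_1^2s\lambda)$. Within the elliptical family, rank methods can estimate the columns of a well conditioned inverse correlation matrix at Gaussian rates (Barber and Kolar, 2018). Outside it, Avella-Medina et al. (2018) and Ke et al. (2019) use robust covariance estimates under coordinatewise moment conditions. Their precision matrix bounds involve $\|\Omega\|_1$, which can be of order $\sqrt s$.

These results leave three questions. (1) Without ellipticity, can an estimator that knows neither the tails nor the sparsity do as well as one that knows both? (2) If not, which combinations of guarantees are possible? (3) Must a method that is protected against heavy tails pay for the protection when the data are Gaussian?

We answer all three. Suppose that error $R$ is required for sparsity $s$ and $p$ moments, and error $R'$ for a sparsity $s'\ge s$ and any other tails. Each requirement must be feasible on its own. Beyond that, we find exactly one obstruction:
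$$\max(R,R')\gtrsim s'\sqrt s\,\lambda^{2-4/p}. \tag{1.3}$$
Any finite list of small errors that passes this test for every pair is attained by one polynomial time estimator. We call it PACT (Precision estimation with Adaptive Calibration to Targets). Conversely, for $d\ge n^2$ every estimator obeys (1.3), with a loss of $\log^2(es)$ in the spectral norm. This includes estimators tuned by cross validation.

The answer to the first question is therefore yes precisely when at least $4+2\sqrt2\approx6.83$ moments are guaranteed and the Gaussian rate is to be retained. The answer to the third is severe under the usual assumption of four moments. An estimator that attains the four-moment rate $s^{3/2}\lambda$ at every sparsity cannot improve on that rate for Gaussian data, apart from logarithms. Section 5 gives the precise statements.

Obstructions to adaptation under heavy tails are known for a univariate mean (Devroye et al., 2016), and adaptation to sparsity and noise has been studied in the sequence model (Comminges et al., 2021). Our selection rule is in the spirit of Lepski (1991), and (1.3) plays the role of the between-class modulus of Cai and Low (2005). Clipping at sample quantiles follows Lugosi and Mendelson (2021). Hiding a perturbation in a rare event is also standard (Catoni, 2012). The new ingredients are a test that separates visible noise from invisible bias, and a construction in which a rare event turns a dense Gaussian model into a much sparser, distant one.

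## 2 Background

For a matrix $A$, let $\|A\|_1$ be its largest column $\ell_1$ norm, $\|A\|_2$ its spectral norm, and $\|A\|_{\max}$ its largest absolute entry. We call $A$ *$s$-sparse* if each column has at most $s$ nonzero entries. For a vector $\beta$, let $\sigma_s(\beta)$ be its $\ell_1$ norm after its $s$ largest entries in absolute value are deleted. We write $J_k$ for the $k\times k$ all-ones matrix and $\omega_j$ for column $j$ of $\Omega$.

Fix constants $\bar p\ge8$, $K\ge49$ and $\kappa\ge2\sqrt{K\bar p}$. All constants $c,C,c_0,C_0,\dots$ depend only on these three. We assume $d\ge4$. Tail indices range over $(2,\bar p]\cup\{\infty\}$.

**Definition 2.1.** *For $p<\infty$, let $\mathcal P_p(s)$ be the set of laws on $\mathbb R^d$ such that $\Omega$ is $s$-sparse, $K^{-1}I\preceq\Omega\preceq KI$, and $\max_j\|X_j-\mu_j\|_{L^p}\le\kappa$. Let $\mathcal P_\infty(s)$ be the set of Gaussian laws with the first two properties.*

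The classes decrease in $p$, including $p=\infty$. Define
$$\epsilon_p=\lambda^{2-4/p},\qquad r_p(s)=\begin{cases}s^{3/2}\epsilon_p,&2<p\le4,\\ s^{1+1/(p-2)}\lambda,&4\le p\le\infty.\end{cases}\tag{2.1}$$
We will see that $r_p(s)$ is the benchmark rate when $p$ and $s$ are known. Note that
$$\max(s\lambda,\ s^{3/2}\epsilon_p)\le r_p(s)\quad\text{whenever } s\lambda\le1. \tag{2.2}$$
Indeed, $\epsilon_p\ge\lambda$ for $p\le4$, while $s^{3/2}\epsilon_p/r_p(s)\le(s\lambda)^{1-4/p}$ for $p\ge4$.

**Definition 2.2.** *For $w\in\{1,2\}$, an estimator **achieves** $(p,s,R)$ in $\|\cdot\|_w$ if*
$$\sup_{P\in\mathcal P_p(s)}P^n\big(\|\widehat\Omega-\Omega\|_w>R\big)\le1/d.$$
*A **target** is a triple $(p,s,R)$ with $s\lambda\le R\le c_0$, where $c_0<1$ is a small constant fixed in the proofs.*

Thus a target asks for a small error, but never for less than the Gaussian rate.

## 3 Method

PACT takes the data and a finite list $\mathcal T$ of targets. It is not told which target describes the data. It has three steps: (1) estimate the covariance matrix and the noise level from clipped data; (2) select each column from a CLIME path by testing the targets; (3) symmetrize.

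### 3.1 Covariance Matrix and Noise Level Estimation

Let $n_0=\lfloor n/4\rfloor$. From the observations $x_1,\dots,x_n$, form $Y_i=(x_{2i-1}-x_{2i})/\sqrt2$ for $i\le2n_0$. Put $k_0=\lceil30\log d\rceil$, and let $T_k$ be the $k_0$-th largest value of $|Y_{ik}|$ over $n_0<i\le2n_0$. For $i\le n_0$, set
$$W_{ik}=\operatorname{sign}(Y_{ik})\min(|Y_{ik}|,T_k).$$
Define
$$\widehat S=\frac1{n_0}\sum_{i\le n_0}W_iW_i^T,\qquad N(\beta)=\lambda\max_k\Big\{\frac1{n_0}\sum_{i\le n_0}W_{ik}^2(\beta^TW_i)^2\Big\}^{1/2}.$$
The seminorm $N(\beta)$ measures the noise in $\widehat S\beta$ that is visible in the sample.

### 3.2 Calibrated Column Estimation

For each $j$, solve (1.1) with $S=\widehat S$ for all $\nu\in\{\lambda,2\lambda,4\lambda,\dots\}\cap(0,1]$ at which it is feasible. We call these solutions the *path*. A vector $\beta$ *passes* the target $(p,s,R)$ if
$$\|\widehat S\beta-e_j\|_\infty\le C_\star\{N(\beta)+\lambda+\sqrt s\,\epsilon_p\}, \tag{3.1}$$
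$$sN(\beta)+\sigma_s(\beta)\le C_\star R. \tag{3.2}$$
Here $C_\star$ is a constant chosen in Appendix B.

Among the targets passed by some vector on the path, take one with the smallest $R$. Let $\widehat\beta_j$ be a path vector that passes it. If no target is passed, set $\widehat\beta_j=0$.

**Remark 3.1.** *The term $\sqrt s\,\epsilon_p$ allows for events too rare to be seen in the sample. At $p=4$ it is the worst case of the calibration term $\lambda\|\omega_j\|_1$ in (1.2). It is the only term on the right of (3.1) that depends on the target.*

### 3.3 Precision Matrix Estimation

As in Yuan (2010), we take
$$\widehat\Omega\in\operatorname*{argmin}_{A=A^T}\big\|A-(\widehat\beta_1,\dots,\widehat\beta_d)\big\|_1. \tag{3.3}$$
All the programs above are linear, so the running time is polynomial in $n$, $d$ and $|\mathcal T|$.

## 4 Statistical Properties

We consider two conditions on a list $\mathcal T$ of targets:

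(A.1) $R\ge r_p(s)$ for every $(p,s,R)\in\mathcal T$.

(A.2) $\max(R,R')\ge s'\sqrt s\,\epsilon_p$ for all $(p,s,R),(p',s',R')\in\mathcal T$ with $s\le s'$.

The upper bound rests on the following concentration lemma.

**Lemma 4.1.** *Let $(p,s,R)$ be a target with $R\ge r_p(s)$, let $P\in\mathcal P_p(s)$, and put $b=\lambda+\sqrt s\,\epsilon_p$. There is $C_0\ge1$ such that, with probability at least $1-1/d$, for all $j$ and all $\beta$,*
$$\|\widehat S-\Sigma\|_{\max}\le C_0b,\qquad N(\beta)\le C_0b\|\beta\|_1, \tag{4.1}$$
$$\|\widehat S\omega_j-e_j\|_\infty\le C_0\{N(\omega_j)+b\},\qquad sN(\omega_j)\le C_0R. \tag{4.2}$$

**Theorem 4.2 (Sufficiency).** *If a finite list of targets satisfies (A.1) and (A.2), then PACT achieves $(p,s,CR)$ in both $\|\cdot\|_1$ and $\|\cdot\|_2$, for every $(p,s,R)$ in the list. The constant $C$ does not depend on the list.*

For the converse, put
$$L_1(s)=1,\qquad L_2(s)=\log^2(es).$$
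The next lemma gives a sparse heavy-tailed law that agrees, outside a rare event, with a distant Gaussian law.

**Lemma 4.3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $w\in\{1,2\}$, $p<\infty$, $s\le s'$, $d\ge s^3s'$ and $0<\eta\le1$. If*
$$0<\delta\le\min\Big\{c_1,\ \frac{s'\sqrt s\,\eta^{1-2/p}}{2C_1L_w(s)}\Big\},$$
*then there are $P_0\in\mathcal P_p(s)$ and $P_1\in\mathcal P_\infty(s')$ such that $P_0\ge(1-\eta)P_1$ as measures and their precision matrices satisfy $\|\Omega_0-\Omega_1\|_w\ge\delta$.*

**Theorem 4.4 (Necessity).** *Let $d\ge n^2$ and $w\in\{1,2\}$. Suppose that an arbitrary estimator achieves, in $\|\cdot\|_w$, two targets $(p,s,R)$ and $(p',s',R')$ with $s\le s'$. The targets may be equal. Then, for a constant $c_2\in(0,1]$,*
$$R\ge\frac{c_2\,r_p(s)}{L_w(s)},\qquad\max(R,R')\ge\frac{c_2\,s'\sqrt s\,\epsilon_p}{L_w(s)}. \tag{4.3}$$

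For a single target, the two theorems identify $r_p(s)$ as the benchmark, up to $L_w(s)$. For longer lists, they show that the whole cost of adaptation is described by (A.2).

**Remark 4.5.** *Knowing either the tails or the sparsity is enough. If all targets have the same $p$, or all have the same $s$, then (A.2) follows from (A.1) and (2.2).*

## 5 The Limits of Tuning Free Estimation

Define
$$a(p)=\begin{cases}\frac23(2-4/p),&2<p\le4,\\ 1-1/(p-1),&4\le p\le\infty.\end{cases}$$
For $\lambda<1$, we have $r_p(s)\le1$ exactly when $s\le\lambda^{-a(p)}$. The next theorem identifies the ranges of tails over which adaptation is possible. Either there is no loss in rate, or consistency itself is lost.

**Theorem 5.1.** *Fix tail indices $p_1<p_2$, and consider the inequality*
$$a(p_2)+\tfrac12a(p_1)\le2-4/p_1. \tag{5.1}$$

*(i) If (5.1) holds, one polynomial time estimator achieves $(p,s,Cr_p(s))$ in both norms, for every tail index $p\in[p_1,p_2]$ and every $s$ with $r_p(s)\le c_0/e$.*

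*(ii) Suppose that (5.1) fails, and let $n\to\infty$ with $d\ge n^2$ and $\log d=n^{o(1)}$. Then there are sequences $s\le s'$ with $r_{p_1}(s)\to0$ and $r_{p_2}(s')\to0$ such that, for every estimator and $w\in\{1,2\}$,*
$$\sup_{P\in\mathcal P_{p_1}(s)}P^n\big(\|\widehat\Omega-\Omega\|_w\ge\tfrac{c_1}2\big)+\sup_{P\in\mathcal P_{p_2}(s')}P^n\big(\|\widehat\Omega-\Omega\|_w\ge\tfrac{c_1}2\big)\ge1-o(1).$$

*(iii) Inequality (5.1) always fails when $p_1\le4$. For $p_2=\infty$, it holds if and only if*
$$p_1\ge4+2\sqrt2.$$

For example, with $\bar p$ large, one can adapt from $5$ moments up to $47/7$, or from $6$ up to $16$, but no further. From $7$ moments one can adapt all the way to the Gaussian.

Below the threshold, one must choose which guarantee to keep. The next corollary gives the cost of each choice.

**Corollary 5.2.** *Let $d\ge n^2$, $w\in\{1,2\}$ and $B\ge1$. All errors are measured in $\|\cdot\|_w$.*

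*(i) Suppose that an estimator achieves every target of the form $(\infty,s',Bs'\lambda)$. If it also achieves $(p,s,c_0)$, where $Bs\lambda\le c_0$, then*
$$s\le CB^2L_w(s)^2\,(n/\log d)^{1-4/p}.$$
*Conversely, for each $p$, one PACT estimator achieves $(\infty,s',Cs'\lambda)$ for all $s'\le c_0/\lambda$, together with $(p,s,Cr_p(s))$ for all $s\le(n/\log d)^{1-4/p}$ with $r_p(s)\le c_0$.*

*(ii) Let $p\le4$, and suppose that an estimator achieves every target of the form $(p,s,Br_p(s))$. Let $s'$ exceed a constant depending on $B$, with $r_p(s')\le c_0$. Then every Gaussian target $(\infty,s',R')$ that it achieves satisfies*
$$R'\ge\frac{c\,r_p(s')}{\sqrt B\,L_w(s')^{3/2}}.$$

Take $p=4$. By (i), a method that is optimal for Gaussian data at all sparsities cannot achieve even a small constant error on $\mathcal P_4(s)$, at confidence $1-1/d$, once $s$ exceeds a constant. By (ii), a method that attains the four-moment rate at all sparsities loses a factor $\sqrt{s'}$ on Gaussian data, up to logarithms. This is the worst-case size of the calibration factor in (1.2).

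**Remark 5.3.** *Here tuning free means that $p$ and $s$ are not supplied. The constant $C_\star$ depends on the fixed bounds $\bar p,K,\kappa$, much as EPIC uses an upper bound on fourth moments. The lower bounds hold even when these bounds are known. They use laws that are not elliptical, so they do not conflict with results for the elliptical family. We do not know whether the factor $L_2(s)$ can be removed. It has no effect on the boundary (5.1).*

## A Proof of Lemma 4.1

Let $Y$ be a generic difference and $W$ its clipped version. Put $\pi=p$ if $p<\infty$, and $\pi=8$ otherwise. Then $\mathbb EYY^T=\Sigma$ and $\|Y_k\|_{L^\pi}\le\sqrt2\kappa$. We have
$$\|\omega_j\|_1\le K\sqrt s,\qquad\sqrt s\,\epsilon_\pi\le b,\qquad sb\le2R.$$
In the Gaussian case, the middle bound follows from $\sqrt s\,\epsilon_8=\lambda\sqrt{s\lambda}$. The last bound follows from (2.2).

**Clipping levels.** Let $\eta_0=k_0/n_0\asymp\lambda^2$. For small $c_0$ we have $\eta_0\le1/4$.

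By Markov's inequality, $|Y_k|$ exceeds $\sqrt2\kappa(2/\eta_0)^{1/\pi}$ with probability at most $\eta_0/2$. By Chernoff's bound, $T_k$ exceeds this level with probability at most $e^{-k_0/6}$.

Next let $t_*=\inf\{t:\mathbb P(|Y_k|>t)\le2\eta_0\}$. Then $\mathbb P(|Y_k|\ge t_*)\ge2\eta_0$, so $T_k<t_*$ has probability at most $e^{-k_0/4}$. Hence, outside an event of probability $2d^{-4}$, for all $k$,
$$T_k\le C\lambda^{-2/\pi},\qquad\mathbb P(|Y_k|>T_k\mid T_k)\le C\lambda^2.$$
Condition on such levels. Hölder's inequality gives
$$|\mathbb EW_kW_l-\Sigma_{kl}|\le\mathbb E|Y_kY_l|1\{|Y_k|>T_k\text{ or }|Y_l|>T_l\}\le C\epsilon_\pi.$$

**Concentration.** Fix $k$ and $\beta\in\{e_1,\dots,e_d,\omega_1,\dots,\omega_d\}$. Put $\zeta=W_k\beta^TW$ and $V^2=\mathbb E\zeta^2$, and let $\bar\zeta$ and $\widehat V^2$ be the sample means of $\zeta$ and $\zeta^2$. We have $|\zeta|\le H:=C\|\beta\|_1\lambda^{-4/\pi}$. Bernstein's inequality gives, outside probability $4d^{-6}$,
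$$|\bar\zeta-\mathbb E\zeta|\le C(\lambda V+\lambda^2H),\qquad|\widehat V^2-V^2|\le C(\lambda VH+\lambda^2H^2).$$
The second bound implies $|\widehat V-V|\le C\lambda H$, as one sees by separating the cases $V\ge\lambda H$ and $V<\lambda H$. Therefore
$$|((\widehat S-\Sigma)\beta)_k|\le C(\lambda\widehat V+\epsilon_\pi\|\beta\|_1),\qquad\lambda\widehat V\le\lambda V+C\epsilon_\pi\|\beta\|_1. \tag{A.3}$$
After a union bound over the $2d^2$ pairs $(k,\beta)$, the total failure probability is at most $10d^{-4}\le1/d$.

**Variances.** For $\beta=e_l$ we have $V\le\max_k\|W_k\|_{L^4}^2$. This is bounded if $\pi\ge4$. If $\pi<4$, it is at most $C\max_kT_k^{(4-\pi)/2}\le C\epsilon_\pi/\lambda$. So $\lambda V\le Cb$ in both cases. Since $N$ is a seminorm, (A.3) proves (4.1).

For $\beta=\omega_j$, the first part of (A.3) proves the first part of (4.2). For the second part, it suffices to show $\lambda V\le Cr_p(s)/s$.

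*Case $p\le4$.* The bound for the vectors $e_l$ and the triangle inequality give $\lambda V\le C\sqrt s\,\epsilon_p$.

*Case $4<p<\infty$.* Hölder's inequality gives $\|Y_l-W_l\|_{L^2}\le C\lambda^{1-2/p}\le C\sqrt\lambda$. Hence
$$\|\omega_j^TW\|_{L^2}\le\sqrt K+C\sqrt{s\lambda}\le C,\qquad\|\omega_j^TW\|_{L^p}\le C\sqrt s.$$
With $\vartheta=2/(p-2)$, another application of Hölder's inequality gives
$$V\le\|W_k\|_{L^p}\|\omega_j^TW\|_{L^p}^{\vartheta}\|\omega_j^TW\|_{L^2}^{1-\vartheta}\le Cs^{1/(p-2)}.$$

*Case $p=\infty$.* Here $\|Y_l-W_l\|_{L^3}\le\|Y_l\|_{L^{12}}(C\lambda^2)^{1/4}\le C\sqrt\lambda$. Since $\omega_j^TY$ is Gaussian with variance at most $K$, we get $\|\omega_j^TW\|_{L^3}\le C$. Thus $V\le\|W_k\|_{L^6}\|\omega_j^TW\|_{L^3}\le C$. ∎

The constant $C_0$ is unaffected by making $c_0$ smaller.

## B Proof of Theorem 4.2

We use a form of the standard restricted eigenvalue argument.

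**Lemma B.1.** *Suppose that $\|\widehat S-\Sigma\|_{\max}\le\varepsilon$ and $64Kt\varepsilon\le1$. If*
$$\|h\|_1\le2\sqrt t\|h\|_2+u,\qquad\|\widehat Sh\|_\infty\le\nu+\varepsilon\|h\|_1,$$
*then $\|h\|_1\le\max(2u,32Kt\nu)$.*

*Proof.* If $\|h\|_1>2u$, then
$$\|h\|_1^2\le16t\|h\|_2^2\le16Kt\,h^T\Sigma h\le16Kt\|h\|_1(\nu+2\varepsilon\|h\|_1).$$
The last term contributes at most $\|h\|_1^2/2$. Rearranging proves the claim. ∎

Let the true law belong to $\mathcal P_p(s)$, where $(p,s,R)\in\mathcal T$. Work on the event of Lemma 4.1, and fix a column $\omega=\omega_j$.

**Step 1: some path vector passes the true target.** Let $\rho=\|\widehat S\omega-e_j\|_\infty$. By (4.2) and $sb\le2R$, we have $s\rho\le C_0(C_0+2)R$. For small $c_0$, there is a grid value $\nu$ with $\rho\le\nu\le2\rho+\lambda$.

Let $\beta$ be the corresponding path vector and $h=\beta-\omega$. Since $\omega$ is feasible, $\|\beta\|_1\le\|\omega\|_1$. Thus
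$$\|h\|_1\le2\sqrt s\|h\|_2,\qquad\|\widehat Sh\|_\infty\le2\nu.$$
Apply Lemma B.1 with $t=s$, $u=0$ and $\varepsilon=C_0b$. For small $c_0$, it gives $\|h\|_1\le C'R\le1$, where $C'$ depends only on $C_0$ and $K$.

By (4.1), $|N(\beta)-N(\omega)|\le C_0b$. Consequently,
$$\|\widehat S\beta-e_j\|_\infty\le2C_0\{N(\beta)+C_0b+b\}+b,$$
$$sN(\beta)+\sigma_s(\beta)\le(3C_0+C')R.$$
So $\beta$ passes $(p,s,R)$ if we set $C_\star=5C_0^2+C'$.

**Step 2: the selected vector is accurate.** Now let $\beta=\widehat\beta_j$ and $h=\beta-\omega$. By Step 1, $\beta$ passes some target $(p',s',R')$ with $R'\le R$. Put
$$t=\max(s,s'),\qquad b'=\lambda+\sqrt{s'}\epsilon_{p'}.$$
Apply (A.2) to the target with the smaller sparsity, and (A.1) with (2.2) to the other. Together with $t\lambda\le R$, this gives
$$tb\le2R,\qquad tb'\le2R. \tag{B.1}$$

Outside the support of $\omega$ and the $s'$ largest entries of $\beta$, the vector $h$ has $\ell_1$ norm at most $\sigma_{s'}(\beta)$. Hence
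$$\|h\|_1\le\sqrt{2t}\,\|h\|_2+C_\star R.$$
By (3.2) and (4.2), at least one of $N(\beta)$ and $N(\omega)$ is at most $C_\star R/t$. By (4.1), they differ by at most $C_0b\|h\|_1$. Combining (3.1), (4.2) and (B.1), we obtain
$$\begin{aligned}\|\widehat Sh\|_\infty&\le C_\star\{N(\beta)+N(\omega)+b+b'\}\\&\le C_\star(2C_\star+4)R/t+C_\star C_0b\|h\|_1.\end{aligned}$$
Apply Lemma B.1 with $\varepsilon=C_\star C_0b$. This is allowed by (B.1) once $128KC_\star C_0c_0\le1$. It gives $\|h\|_1\le CR$.

This holds for every column. Since $\Omega$ is feasible in (3.3), we get $\|\widehat\Omega-\Omega\|_1\le2CR$. The spectral norm of a symmetric matrix is at most its $\ell_1$ norm. ∎

## C Proof of Lemma 4.3

The main work is deterministic. We need two sparse precision matrices that are far apart, while their inverses differ by a positive semidefinite matrix with very small entries.

**Lemma C.1.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $w\in\{1,2\}$, $s\le s'$, $d\ge s^3s'$ and $0<\delta\le c_1$. There are an $s$-sparse $\Omega_0$ and an $s'$-sparse $\Omega_1$, both symmetric with eigenvalues in $[1/49,5]$, such that*
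$$\|\Omega_1-\Omega_0\|_w\ge\delta,\qquad\Omega_0^{-1}-\Omega_1^{-1}=D_1+D_2.$$
*Here $D_i\succeq0$, $\|D_i\|_2\le\phi_i\le1/20$ and $\|D_i\|_{\max}\le\phi_i/t_i$, where*
$$\phi_1=\frac{C_1L_w(s)\delta}{\sqrt s},\quad t_1=s',\qquad\phi_2=C_1\delta,\quad t_2=ss'.$$

*Proof.* Constants in this proof are absolute. We work in dimension at most $s^3s'$ and then append an identity block. Since $L_w(s)/\sqrt s$ is bounded, $\phi_i\le1/20$ follows by choosing $c_1$ small after $C_1$.

If $s<72$, take
$$\Omega_0=I_{s'},\quad\Omega_1=I_{s'}+\delta J_{s'}/s',\quad D_1=\frac{\delta}{1+\delta}\frac{J_{s'}}{s'},\quad D_2=0.$$
Otherwise, let $q=2^\ell\ge8$ be the largest power of two with $9q\le s$.

**Step 1: a common form.** Let $u=\mathbf 1_q/\sqrt q$. We will choose a matrix $F$, matrices $\Psi\succ0$ and $E\succeq0$, a unit vector $v$, and numbers $\alpha,\phi\ge0$. For a pair of vectors $(h,y)$, write $\tilde y=y-Fh\otimes u$. Let $\Theta_0$ and $\Theta_1$ be the matrices of the quadratic forms
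$$Q_0=\|h\|_2^2+\tilde y^T(\Psi\otimes I_q)\tilde y,\qquad Q_1=Q_0+\alpha(v^Th)^2+\phi\,\tilde y^T(E\otimes uu^T)\tilde y.$$
In block form, with $*$ determined by symmetry,
$$\Theta_0=\begin{pmatrix}I+F^T\Psi F&*\\-\Psi F\otimes u&\Psi\otimes I_q\end{pmatrix},\qquad\Theta_1-\Theta_0=\begin{pmatrix}\alpha vv^T+\phi F^TEF&*\\-\phi EF\otimes u&\phi E\otimes uu^T\end{pmatrix}. \tag{C.1}$$
Both forms separate in the variables $(h,\tilde y)$. With $\tilde v=(v,Fv\otimes u)$, we therefore have
$$\Theta_0^{-1}-\Theta_1^{-1}=\underbrace{0\oplus\big[\{\Psi^{-1}-(\Psi+\phi E)^{-1}\}\otimes uu^T\big]}_{\Delta_1}+\underbrace{\frac{\alpha}{1+\alpha}\tilde v\tilde v^T}_{\Delta_2}. \tag{C.2}$$

We will arrange three properties.

(P1) $\Theta_0$ is $3q$-sparse, has dimension at most $4q^4$, and has eigenvalues in $[1/49,4]$.

(P2) $\Theta_1-\Theta_0$ is $6q$-sparse, and $\|\Theta_1-\Theta_0\|_w\ge\delta$.

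(P3) The spectral norms of $\Psi^{-1}$, $E$ and $F$ are bounded, and $\phi\le CL_w(s)\delta/\sqrt q$. Either $\alpha=0$, or $\alpha=\delta$ and $\|\tilde v\|_\infty\le1/q$.

For $w=1$, a star graph suffices. Take the scalars $F=\Psi=E=v=1$, with $\alpha=0$ and $\phi=\delta/\sqrt q$. The first column of $\Theta_1-\Theta_0$ has $\ell_1$ norm $\phi(1+\sqrt q)\ge\delta$, and the other properties are immediate.

Steps 2–4 treat $w=2$. We will make $F^TEF$ equal to a sparse matrix minus a large rank one matrix with tiny entries. The term $\alpha vv^T$ will then cancel the rank one part.

**Step 2: a sparse matrix with one large eigenvalue.** Index $h$ by $\mathbb F_q^2$. Let $A_{xx'}=1$ if $x+x'\in\{(t,t^3):t\in\mathbb F_q\}$, and $A_{xx'}=0$ otherwise. Then $A$ is symmetric and has $q$ ones in each column, one of them on the diagonal.

Identify $\mathbb F_q$ additively with $\mathbb F_2^\ell$. The characters $x\mapsto(-1)^{\theta_1\cdot x_1+\theta_2\cdot x_2}$ are eigenvectors of $A$, with eigenvalues
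$$\psi_\theta=\sum_t(-1)^{\theta_1\cdot t+\theta_2\cdot t^3}.$$
If $\theta_2=0$, this is $q$ for $\theta_1=0$ and zero otherwise.

For $\theta_2\ne0$ we recall a classical bound (cf. Gold, 1968). Write $\theta_2\cdot z=\operatorname{Tr}(fz)$ with $f\ne0$. Squaring the sum and using $\operatorname{Tr}(z)=\operatorname{Tr}(z^2)$ gives
$$\psi_\theta^2\le\sum_g\Big|\sum_t(-1)^{\operatorname{Tr}(t^2(fg+f^2g^4))}\Big|\le4q.$$
Indeed, the inner sum vanishes unless $g$ is one of the at most four roots of $fg+f^2g^4$.

Let $v=\mathbf 1/q$, a unit vector, and set
$$B=\frac{A-qvv^T}{2\sqrt q}.$$
Then $\|B\|_2\le1$, and $B$ annihilates every function of $x_1$ alone.

Put $m=2\ell$, so that $m+1\le q$. Define orthogonal matrices $G_1,\dots,G_m$ as follows. For $i\le\ell$:

- $G_i$ applies the normalized $2\times2$ Hadamard transform to bit $i$ of the second coordinate.
- $G_{\ell+i}$ applies it to bit $i$ of the first coordinate wherever the second coordinate is nonzero, and is the identity elsewhere.

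Each $G_i$ has at most two nonzero entries in each row and column. Let $U_0=I$, $U_i=G_i\cdots G_1$ and $U=U_m$. Every row of $U$ is either a normalized character or a function of $x_1$ alone. Hence
$$B=U^T\Lambda U,\qquad\Lambda\text{ diagonal},\qquad\|\Lambda\|_2\le1.$$
For $i\le\ell$, the vector $U_iv$ is the tensor product of $\mathbf 1_q/\sqrt q$ with a unit vector. The vector $U_\ell v$ is supported where the second coordinate is zero, so the later $G_i$ fix it. Thus
$$\|U_iv\|_\infty\le q^{-1/2}\qquad(0\le i\le m). \tag{C.3}$$

**Step 3: producing $B$ from a 5-sparse matrix.** Let $E_*$ be the matrix of the following form in $(z_0,\dots,z_m)$:
$$\sum_{i=1}^m\|z_i-G_iz_{i-1}\|_2^2+m^{-1}z_m^T(2I+\Lambda)^{-1}z_m.$$
It is positive semidefinite and 5-sparse, with $\|E_*\|_2\le5$. Define $Zh=(z_0,\dots,z_m)$ by
$$z_i=U_i\{(3m-i)I+mB\}h.$$
Then $z_i-G_iz_{i-1}=-U_ih$ and $m^{-1}(2I+\Lambda)^{-1}z_m=Uh$. All blocks of $E_*Zh$ except the first therefore cancel, and
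$$E_*Zh=(h,0,\dots,0),\qquad Z^TE_*Z=m(3I+B). \tag{C.4}$$

**Step 4: producing $Z$ from a well conditioned sparse model.** Let $\gamma=(4m\sqrt{m+1})^{-1}$. We have $\gamma Z=M_5M_4M_3M_2M_1$, where $i$ runs over $0,\dots,m$ and
$$M_1=U_\ell,\qquad M_2=UU_\ell^T,\qquad M_3x=\big(\gamma\{(3m-i)I+m\Lambda\}x\big)_i,$$
$$M_4=\bigoplus_iU_{\max(i,\ell)}U^T,\qquad M_5=\bigoplus_iU_iU_{\max(i,\ell)}^T.$$
The matrices $M_1,M_2,M_4,M_5$ are orthogonal, and each changes only one of the two field coordinates. The matrix $M_3$ stacks $m+1$ diagonal matrices. So every $M_j$ has norm at most one and at most $q$ nonzero entries in each row and column, and every $M_j^TM_j$ is diagonal.

On six-block vectors $(y_0,\dots,y_5)$, let $\Psi$ be the matrix of
$$\|y_0\|_2^2+\sum_{j=1}^5\|y_j-M_jy_{j-1}\|_2^2.$$
Let $E$ equal $E_*$ on the last block and zero elsewhere. Set
$$Fh=(h,\ M_1h,\ M_2M_1h,\ \dots,\ \gamma Zh).$$
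Then $\Psi$ is $(2q+1)$-sparse, $\Psi Fh=(h,0,\dots,0)$ and $F^T\Psi F=I$. By (C.1), $\Theta_0$ is $3q$-sparse. Its dimension is $q^2+3(m+2)q^3\le4q^4$.

Moreover, $\Theta_0=(I-M)^T(I-M)$, where $M$ is block subdiagonal with blocks $I\otimes u,\ M_1\otimes I_q,\dots,M_5\otimes I_q$. Since $\|M\|_2\le1$ and $M^7=0$, the eigenvalues of $\Theta_0$ lie in $[1/49,4]$. This proves (P1). The same argument gives $\|\Psi^{-1}\|_2\le36$, and clearly $\|F\|_2\le\sqrt6$.

Now take
$$\alpha=\delta,\qquad\phi=\frac{2\delta}{\gamma^2m\sqrt q}=\frac{32m(m+1)\delta}{\sqrt q}.$$
By (C.4), the upper left block of $\Theta_1-\Theta_0$ is
$$\delta vv^T+\frac{2\delta}{\sqrt q}(3I+B)=\frac{6\delta}{\sqrt q}I+\frac\delta qA.$$
This block is $q$-sparse, and its quadratic form at $v$ is at least $\delta$. Also by (C.4), $EF$ has at most one nonzero entry in each row and column. Since $E$ is 5-sparse, (C.1) gives (P2).

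Finally, $\Lambda Uv=UBv=0$. Hence $Fv$ is a concatenation of vectors $U_iv$, each multiplied by a scalar in $[0,1]$. By (C.3), $\|\tilde v\|_\infty\le1/q$. This proves (P3).

**Step 5: spreading over copies.** For either value of $w$, let $k=\lfloor s'/(9q)\rfloor\ge1$. Then $q\ge s/18$ and $qk\ge s'/18$. Define
$$\Omega_0=\Theta_0\otimes I_k,\qquad\Omega_1=\Omega_0+(\Theta_1-\Theta_0)\otimes J_k/k,\qquad D_i=\Delta_i\otimes J_k/k.$$
The dimension is at most $4q^4k\le s^3s'$. The sparsities are at most $3q\le s$ and $9qk\le s'$. Tensoring with $J_k/k$ preserves both matrix norms, so $\|\Omega_1-\Omega_0\|_w\ge\delta$.

By (P3), $0\preceq\Omega_1-\Omega_0\preceq C\delta I$. This gives the eigenvalue bounds for small $c_1$. Since $J_k/k$ is an orthogonal projection, $\Omega_0^{-1}-\Omega_1^{-1}=D_1+D_2$. By (C.2) and (P3), both terms are positive semidefinite and
$$\|D_1\|_2\le C\phi,\quad\|D_1\|_{\max}\le\frac{C\phi}{qk},\qquad\|D_2\|_2\le C\delta,\quad\|D_2\|_{\max}\le\frac{\delta}{q^2k}.$$
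These are the required bounds for a large enough $C_1$. ∎

*Proof of Lemma 4.3.* Take the matrices of Lemma C.1 and let $D=D_1+D_2$. The assumption on $\delta$ gives
$$\|D\|_{\max}\le\frac{2C_1L_w(s)\delta}{s'\sqrt s}\le\eta^{1-2/p}.$$
Let $g\sim\mathcal N(0,\Omega_1^{-1})$, $z\sim\mathcal N(0,D)$ and $\xi\sim\mathrm{Bernoulli}(\eta)$ be independent. Let $P_1$ be the law of $g$, and $P_0$ the law of $g+\xi z/\sqrt\eta$.

Then $P_1\in\mathcal P_\infty(s')$ and $P_0\ge(1-\eta)P_1$. The covariance of $P_0$ is $\Omega_1^{-1}+D=\Omega_0^{-1}$. A standard normal variable has $L^p$ norm at most $\sqrt p$, so each coordinate under $P_0$ has $L^p$ norm at most
$$\sqrt p\,\big(7+\eta^{1/p-1/2}\|D\|_{\max}^{1/2}\big)\le8\sqrt p\le\kappa.$$
Thus $P_0\in\mathcal P_p(s)$. ∎

## D Proof of Theorem 4.4

Take $c_0\le c_1/3$. Targets have $s,s'\le1/\lambda\le\sqrt n$, so $s^3s'\le d$. If $p=\infty$, both claims follow from the definition of a target. Assume $p<\infty$.

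**The second inequality.** Put $\delta=3\max(R,R')$ and $\eta=\lambda^2/4$, so that $\eta^{1-2/p}\ge\epsilon_p/4$. If the inequality fails with $c_2\le1/(24C_1)$, then Lemma 4.3 applies. Its laws satisfy
$$P_0^n\ge(1-\eta)^nP_1^n\ge d^{-1/2}P_1^n.$$
Since $P_1\in\mathcal P_{p'}(s')$, the event $\{\|\widehat\Omega-\Omega_1\|_w\le R'\}$ has probability at least $1-1/d$ under $P_1^n$. On this event, $\|\widehat\Omega-\Omega_0\|_w>R$. The estimator therefore fails under $P_0^n$ with probability at least $d^{-1/2}(1-1/d)>1/d$, a contradiction.

**The first inequality.** For $p\le4$, pair the target with itself in the second inequality. For $p>4$, apply Lemma C.1 with $s'=s$ and $\delta=3R$. For $i=1,2$, put
$$\rho_i=20\phi_i\le1,\qquad\eta_i=\tfrac14t_i^{-p/(p-2)}.$$
The matrix $\Sigma_*=\Omega_1^{-1}-D_1/\rho_1-D_2/\rho_2$ satisfies $I/10\preceq\Sigma_*\preceq49I$. Consider
$$X=g+\sum_{i=1}^2\frac{\xi_iz_i}{\sqrt{\rho_i\eta_i}},\qquad g\sim\mathcal N(0,\Sigma_*),\quad z_i\sim\mathcal N(0,D_i),$$
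with all variables independent. Let $\xi_i$ be Bernoulli with mean $\eta_i$ under $P_1$, and with mean $\eta_i(1+\rho_i)$ under $P_0$.

The covariance matrices are $\Omega_1^{-1}$ and $\Omega_0^{-1}$, respectively. Under either law, each coordinate of the $i$-th summand has $L^p$ norm at most
$$(2\eta_i)^{1/p}\sqrt{p/(20\eta_it_i)}\le\sqrt p.$$
Since $9\sqrt p\le\kappa$, both laws belong to $\mathcal P_p(s)$.

Only the laws of $\xi_1,\xi_2$ differ. The data processing inequality gives
$$1+\chi^2(P_0^n\|P_1^n)\le\exp\Big(2n\sum_i\eta_i\rho_i^2\Big)\le\exp\Big\{C\Big(\frac{L_w(s)R}{r_p(s)}\Big)^2\log d\Big\}.$$
Here we used $\eta_i\rho_i^2\le CL_w(s)^2\delta^2s^{-2-2/(p-2)}$ for both $i$. If the first inequality fails with $c_2$ small enough, the right side is at most $\sqrt d$.

The event $\{\|\widehat\Omega-\Omega_0\|_w\le R\}$ has probability at least $1-1/d$ under $P_0^n$ and at most $1/d$ under $P_1^n$. The Cauchy–Schwarz inequality now gives $(1-1/d)^2\le d^{-1/2}$, which is false for $d\ge4$. ∎

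## E Proofs for Section 5

*Proof of Theorem 5.1.* We begin with (iii). The function $a$ is strictly increasing. For $p_1\le4$ we have $2-4/p_1=\frac32a(p_1)$, so (5.1) fails. For $p_1>4$ and $p_2=\infty$, it reads
$$\frac{p_1-2}{2(p_1-1)}\le1-\frac4{p_1}.$$
This is $p_1^2-8p_1+8\ge0$, or equivalently $p_1\ge4+2\sqrt2$.

(i) By (iii), $p_1>4$. Choose a grid of $O(\log n)$ finite tail indices from $p_1$ to $\min(p_2,\bar p)$, with consecutive values of $1/(p-2)$ at most $1/\log n$ apart. Add $\infty$ if $p_2=\infty$. Let $\mathcal T$ consist of all $(p,s,r_p(s))$ with $p$ in the grid and $r_p(s)\le c_0$. It has $O(\sqrt n\log n)$ elements and satisfies (A.1).

Consider two of its targets, with $s\le s'$ and larger error $\bar R\le1$. Since $r_p(s)=s^{1/a(p)}\lambda$ for $p\ge4$, we have
$$s\le(\bar R/\lambda)^{a(p)},\qquad s'\le(\bar R/\lambda)^{a(p')}.$$
Let $x=a(p')+a(p)/2$. Then $x\ge1$, because $a\ge2/3$ on $[4,\infty]$. The function $2-4/p-a(p)/2$ is increasing there, with derivative $4/p^2-1/\{2(p-1)^2\}>0$. Thus (5.1) implies $x\le2-4/p$, and
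$$s'\sqrt s\,\epsilon_p\le\bar R^{\,x}\lambda^{2-4/p-x}\le\bar R.$$
This is (A.2), so Theorem 4.2 applies. For an index outside the grid, round it down. This enlarges the class and multiplies $r_p(s)$ by at most $s^{1/\log n}\le e$.

(ii) Choose $\tau\in(0,1)$ with $(1-\tau)\{a(p_2)+a(p_1)/2\}>2-4/p_1$. Set
$$s=\lfloor\lambda^{-(1-\tau)a(p_1)}\rfloor,\qquad s'=\lfloor\lambda^{-(1-\tau)a(p_2)}\rfloor,\qquad\eta=\frac1{n\log n}.$$
Then $s\le s'\le\sqrt n$, and both $r_{p_1}(s)$ and $r_{p_2}(s')$ tend to zero. Since $\lambda=n^{-1/2+o(1)}$, our choice of $\tau$ gives
$$s'\sqrt s\,\eta^{1-2/p_1}/L_w(s)\to\infty.$$
For large $n$, Lemma 4.3 therefore applies with $\delta=c_1$. It gives laws in the two classes whose precision matrices are at distance at least $c_1$. Their $n$-fold products have total variation distance at most $n\eta=1/\log n$. No estimate is at distance less than $c_1/2$ from both matrices, so the two error probabilities sum to at least $1-1/\log n$. ∎

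*Proof of Corollary 5.2.* (i) Take $s'=\lfloor c_0/(B\lambda)\rfloor$. Then $s'\ge s$ and $s'\ge c_0/(2B\lambda)$. Theorem 4.4 gives $c_0\ge c_2s'\sqrt s\,\epsilon_p/L_w(s)$, and hence
$$\sqrt s\le2BL_w(s)\lambda^{4/p-1}/c_2.$$
Squaring proves the first claim.

For the converse, use the list of all $(\infty,s',s'\lambda)$ and $(p,s,r_p(s))$ in the stated ranges. Every target $(\tilde p,\tilde s,\tilde R)$ in this list satisfies $\sqrt{\tilde s}\,\epsilon_{\tilde p}\le\lambda$. So (A.2) holds and Theorem 4.2 applies.

(ii) Take $s=\lfloor c_2s'/\{2BL_w(s')\}\rfloor$. For large $s'$ we have $1\le s\le s'$. Put $H=c_2s'\sqrt s\,\epsilon_p/L_w(s')$. Then
$$Br_p(s)\le H/2\le r_p(s')\le c_0,$$
so $(p,s,Br_p(s))$ is a target. Theorem 4.4 and $L_w(s)\le L_w(s')$ give $\max\{Br_p(s),R'\}\ge H$, which forces $R'\ge H$. Substituting $s\ge c_2s'/\{4BL_w(s')\}$ completes the proof. ∎
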